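# Inconsistency through variance feedback in semiparametric generalized linear models for time-series data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the semiparametric GLARMA model of Fung and Huang (2016), the unknown response distribution enters the mean, because its variance function scales the lagged residuals. We determine the effect on the global maximum empirical likelihood estimator. We consider first-order moving-average models, started at zero, with a smooth link, fixed covariates and a compact parameter space whose moving-average range has zero in its interior. The responses may be any bounded process with conditional densities bounded above and below. The estimated variance function then collapses, and the fitted means asymptotically reproduce the observations they are meant to predict. With score-type residuals, the moving-average estimate tends to zero. With Pearson residuals, it approaches either zero or an end of its range. Three observations decide between these two cases: the first, and those following the sample maximum and minimum. The likelihood ratio statistic for serial dependence is asymptotic to $(2-\xi_n)n\log n$ for an explicit $\xi_n\in[0,1]$, even for independent data. Weaker results hold for higher-order models and for counts spread over sufficiently many values. The failure occurs even on parameter spaces where the parametric maximum likelihood estimator is consistent.

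*Keywords:* Empirical likelihood; GLARMA models; Invertibility; Semiparametric model.

## 1 Introduction

Counts and durations recorded over time are often analysed with generalized linear autoregressive moving average (GLARMA) models, which correct the linear predictor using standardized past residuals (Davis, Dunsmuir and Streett, 2003). A wrong conditional distribution can seriously bias the estimated dependence. Fung and Huang (2016) therefore left the exponential family unspecified, using the tilt representation of Rathouz and Gao (2009), and estimated it together with the mean-model. Their Theorem 1 states, under ergodicity and compactness conditions, that the resulting maximum empirical likelihood estimator (MELE) is consistent whenever the correctly specified parametric maximum likelihood estimator (MLE) is. Their simulations support a $\chi^2$ calibration for the likelihood ratio test.

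This paper concerns a feature that separates their model from its counterpart for independent data. In the first-order case, the conditional mean $\mu_t$ of $Y_t$ satisfies

$$
g(\mu_t)=x_t^T\beta+\psi e_{t-1},\qquad e_t=\frac{Y_t-\mu_t}{V(\mu_t)^{\lambda}}, \tag{1}
$$

where $V$ is the variance function of the *estimated* distribution. Pearson residuals have $\lambda=1/2$ and score-type residuals have $\lambda=1$. The estimated distribution thus helps to produce the predictions against which it is judged. What does the maximizer do with this freedom? The simplest case already shows the answer.

**Example 1** (Intercept and one lag). Take $x_t=1$, Pearson residuals, $\beta\in B$ and $\psi\in[\psi_-,\psi_+]$, where $\psi_-<0<\psi_+$. Let the responses be bounded, with conditional densities bounded above and below; the full conditions are A1 and A2 in the Appendix. Let $Y^+$ and $Y^-$ be the observations immediately after the sample maximum and minimum. We show that

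$$
\hat\psi=o_P(1)+\begin{cases}\psi_+&\text{if } Y^-<Y_0<Y^+\text{ and } g(Y_0)\in B,\\ \psi_-&\text{if } Y^+<Y_0<Y^-\text{ and } g(Y_0)\in B,\\ 0&\text{otherwise.}\end{cases} \tag{2}
$$

In the first two cases, $\hat\beta-g(Y_0)\to0$ in probability. Nothing in this formula refers to the true parameter.

The cause is that a small variance function makes $e_t$ very sensitive to $\mu_t$. Moving $\mu_t$ slightly near $Y_t$ can send $\mu_{t+1}$ anywhere, in particular next to $Y_{t+1}$. A finely tuned intercept does this at all times simultaneously. The only obstructions are the fixed initial state and the two sample extremes, where the residual has a known sign.

For independent data, the mean-model is orthogonal to the distribution, and joint estimation is consistent and efficient under regularity conditions (Huang, 2014; Huang and Rathouz, 2017; see also Lee, Ma and Ronchetti, 2022). For parametric observation-driven models, consistency is proved on regions where the mean recursion is stable (Straumann and Mikosch, 2006; Douc, Doukhan and Moulines, 2013). Sorokin (2011) studied unstable recursions, and Wintenberger (2013) and Blasques et al. (2018) constrained the likelihood to exclude them. Here the instability is produced by the nuisance parameter, so shrinking $[\psi_-,\psi_+]$ does not remove it.

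Several ingredients of our argument are familiar. The innovations of a non-invertible moving average depend on future observations, and its initial value can be treated as a parameter (Breidt et al., 2006; Davis and Song, 2011). One real parameter of an expanding map can encode a dataset (Piantadosi, 2018). Likelihoods can degenerate as a variance vanishes, both in mixtures (Kiefer and Wolfowitz, 1956) and in overparameterized mean–variance regression (Wong-Toi et al., 2025). We know of no earlier result showing that the variance feedback in (1) causes inconsistency, or identifying the resulting limits.

## 2 Semiparametric GLARMA models

The data are $Y_0,\dots,Y_n$, and $N=n+1$. We rescale the responses to $[0,1]$, which changes only $g$ and the scale of $\psi$. The link has a continuous positive derivative on $[0,1]$. This covers the identity link, and the log link for responses bounded away from zero. The first covariate is an intercept, and $1/2\le\lambda\le1$ throughout.

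Let $p$ be a positive probability mass function on the distinct observed values. For $\mu$ strictly between the sample extremes, let $P_\mu(y)\propto p(y)e^{\theta(\mu)y}$ be the exponential tilt of $p$ with mean $\mu$, and let $V(\mu)$ be its variance. The general GLARMA model is

$$
g(\mu_t)=x_t^T\beta+Z_t,\qquad Z_t=\sum_i\phi_i(Z_{t-i}+e_{t-i})+\sum_j\psi_je_{t-j}, \tag{3}
$$

with $e_t$ as in (1). As usual, $Z_t=e_t=0$ for $t<0$, both here and in (1).

A *fit* is a choice of coefficients and $p$ for which every $\mu_t$ lies strictly between the sample extremes. Its empirical log-likelihood is

$$
l=\sum_{t=0}^n\log\pi_t,\qquad \pi_t=P_{\mu_t}(Y_t).
$$

This is the criterion of Fung and Huang (2016), up to an additive constant when there are ties. Since the supremum need not be attained, the MELE means any measurable choice of fit within 1 of it. Hats denote its components. We also write

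$$
m_t(\beta)=g^{-1}(x_t^T\beta),\qquad U_t(\beta)=g(Y_t)-x_t^T\beta .
$$

## 3 Estimation via maximum empirical likelihood

### 3.1 Fits that anticipate the data

The first result holds for every sample size and allows ties, so it applies to counts. Let $D_t$ be the larger of the distances from $g(Y_t)$ to its neighbours among the distinct values of $g(Y_0),\dots,g(Y_n)$. An extreme value has only one neighbour.

**Theorem 1** (Anticipation). *Consider model (1) with $\lambda=1/2$ and non-constant data. Let $\psi\ne0$ have sign $s$, and let $U_0(\beta)=0$. Suppose that, for $1\le t\le n$,*

- *$sU_t(\beta)>D_0+D_t$ whenever $Y_{t-1}$ is the sample maximum, and*
- *$sU_t(\beta)<-D_0-D_t$ whenever $Y_{t-1}$ is the sample minimum.*

*Then, for every $\epsilon>0$, some $p$ and some shift of the intercept by at most $D_0+\epsilon$ give a fit with $|g(\mu_t)-g(Y_t)|\le D_t+\epsilon$ for all $t$, and*

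$$
l\ge-\sum_{t=1}^n\log\left[1+\frac{\{|U_t(\beta)|+D_0+D_t\}^2}{\psi^2}\right]-\epsilon .
$$

For continuous responses this bound is of order $-n$, whereas a fit with weights of order $1/n$ has $l\approx-n\log n$. All proofs are in the Appendix.

### 3.2 The limit of the estimator

Conditions A1 and A2 require bounded nonrandom covariates, a compact convex set $B$ that keeps $m_t(\beta)$ away from 0 and 1, and conditional densities bounded above and below. They require neither stationarity nor correct specification.

Let $t_+$ and $t_-$ be the times of the sample maximum and minimum. Define

$$
\mathcal A_n=\left\{(\beta,\psi)\in B\times[\psi_-,\psi_+]:\ U_0(\beta)=0,\ \ \psi U_{t_++1}(\beta)>0>\psi U_{t_-+1}(\beta)\right\},
$$

taken to be empty if $t_+$ or $t_-$ equals $n$. Define also

$$
Q_n(\beta,\psi)=-\sum_{t=1}^n\log\{1+U_t(\beta)^2/\psi^2\}.
$$

A limit holds *on* an event if it holds after multiplication by the indicator of that event.

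**Theorem 2** (Limit of the MELE). *Consider model (1) under A1 and A2. The following limits hold in probability.*

*(a) $\sup_\mu\hat V(\mu)\to0$ and $N^{-1}\sum_t|Y_t-\hat\mu_t|\to0$.*

*(b) If $\lambda=1$, then $\hat\psi\to0$.*

*(c) If $\lambda=1/2$, then $\hat\psi\to0$ on $\{\mathcal A_n=\emptyset\}$. On $\{\mathcal A_n\ne\emptyset\}$, the distances from $\hat\psi$ to $\{\psi_-,\psi_+\}$ and from $(\hat\beta,\hat\psi)$ to $\mathcal A_n$ tend to zero, and both $\hat l$ and $Q_n(\hat\beta,\hat\psi)$ equal $\sup_{\mathcal A_n}Q_n+o_P(n)$.*

**Remark 1.** The criterion $Q_n$ is the log-likelihood of a Cauchy regression of $g(Y_t)$ on $x_t$ with scale $|\psi|$, without its normalizing term. The absence of that term drives $\hat\psi$ to the boundary. When $\mathcal A_n$ is nonempty, $\hat\beta$ therefore asymptotically solves a constrained Cauchy regression through the first observation.

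## 4 Inference via the likelihood ratio test

### 4.1 First-order models

Let $LRT=2(\hat l-\sup_{\psi=0}l)$. Its size depends on the times at which the fitted mean is forced onto the wrong side of $m_t$.

Fix $\beta\in B$, a sign $s=\pm1$ and a tolerance $\eta\ge0$. Call time 0 a *miss*, and put $\sigma_1=s\,\mathrm{sgn}\,U_0(\beta)$. For $t\ge1$, proceed as follows.

- If $\sigma_t\ne0$ and $\sigma_tU_t(\beta)<\eta$, then $t$ is a miss and $\sigma_{t+1}=-s\sigma_t$.
- Otherwise $t$ is a *hit*. Then $\sigma_{t+1}$ is $s$, $-s$ or $0$ according as $Y_t$ is the sample maximum, the sample minimum or neither.

When $\eta=0$, a nonzero $\sigma_t$ is the sign of $\mu_t-m_t$ in every fit with this $\beta$ and $\mathrm{sgn}\,\psi=s$. Positive tolerances are needed only in the proofs.

Let $T_\eta(\beta,s)$ be the set of misses. Let $J_\eta(\beta,s)$ be the union, over the misses, of the closed segments joining $m_t(\beta)$ to $Y_t$. With $G_n$ the empirical distribution of the data, put

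$$
\xi_n=\min_{\beta\in B,\ s=\pm1}G_n\{J_0(\beta,s)\}\in[0,1].
$$

**Theorem 3** (Likelihood ratio). *For model (1) under A1 and A2,*

$$
\frac{LRT}{N\log N}=2-\xi_n+o_P(1).
$$

The $\chi^2_1$ test therefore rejects with probability tending to one, even for independent data. The equivalent standard error $|\hat\psi|/\sqrt{LRT}$ of Fung and Huang (2016) tends to zero. For $\lambda\in\{1/2,1\}$, Theorem 2 then shows that the associated interval has limiting coverage zero at every true value outside $\{\psi_-,0,\psi_+\}$.

### 4.2 Higher orders and counts

Now consider model (3). Let $\beta\in B$, and let the ARMA coefficients range over any set that contains the first-order submodel with $\psi_1\in[\psi_-,\psi_+]$. Here $LRT$ tests that all ARMA coefficients vanish. Condition A3 describes counts on $M$ values with comparable conditional probabilities, so that $p$ has a fixed finite dimension.

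**Theorem 4** (General orders). *Assume A1 and let $\epsilon>0$. Assume either A2, in which case put $M=N$, or A3 with $M$ fixed and sufficiently large. With probability tending to one:*

*(a) $LRT\ge(1-\epsilon)N\log M$;*

*(b) $|Y_t-\hat\mu_t|\le\epsilon$ for at least $(1/2-\epsilon)N$ values of $t$;*

*(c) every exponential tilt of $\hat p$ gives mass less than $\epsilon$ to one of $[0,\kappa]$ and $[1-\kappa,1]$.*

*Here $\kappa>0$ depends only on the bounds $c,C$ in A2 or A3. The required size of $M$ under A3 depends only on $\epsilon$, these bounds and the quantities in A1.*

The true conditional laws give each interval in (c) mass at least $c\kappa/2$. Taking $\epsilon<c\kappa/4$ shows that the estimated distribution is inconsistent, whichever tilt is used to identify it.

## 5 Examples

### 5.1 Independent responses

For $x_t=1$, Theorem 2(c) gives (2) and the assertion about $\hat\beta$. Suppose in addition that the responses are independent with distribution function $G$, and that $B=g([a_1,a_2])$. Given the times and values of the extremes, the other observations are independent draws from $G$ truncated to the sample range. Hence $Y^-,Y_0,Y^+$ are asymptotically independent with law $G$, and each of the first two cases of (2) has limiting probability

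$$
\int_{G(a_1)}^{G(a_2)}u(1-u)\,du .
$$

As $[a_1,a_2]$ widens to $[0,1]$, the limiting probabilities of $\psi_-,0,\psi_+$ approach $1/6,\ 2/3,\ 1/6$.

### 5.2 A model in which the parametric estimator is consistent

Keep $x_t=1$ and $\lambda\in\{1/2,1\}$. Let the generating distribution $F^*$ have a density on $[0,1]$ bounded above and below. Write $e^*(y,w)$ for its residual at linear predictor $w$. Choose a compact interval $\mathcal W\subset(g(0),g(1))$ containing $B$ in its interior.

On $[0,1]\times\mathcal W$, the function $e^*$ is bounded and Lipschitz in $w$. Hence, if $|\psi_-|$ and $\psi_+$ are small enough, all the maps $w\mapsto\beta+\psi e^*(y,w)$ send $\mathcal W$ into itself with Lipschitz constant at most $1/2$. Generate the data from an interior point $(\beta^*,\psi^*)$ with $\psi^*\ne0$. Then A2 holds.

The next predictor $W_{t+1}=g(\mu_{t+1})$ has a density bounded below near $\beta^*$, uniformly in $W_t$. By Doeblin's condition, $(Y_t,W_t)$ is uniformly ergodic, and we take its stationary version. With $F^*$ known, the contraction property gives uniform convergence of the average log-likelihood to a continuous limit. Its maximizer is unique, because $\beta+\psi e_t^*=\beta^*+\psi^*e_t^*$ almost surely forces $(\beta,\psi)=(\beta^*,\psi^*)$. The parametric MLE is therefore consistent; compare Blasques et al. (2018).

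The parameter and response spaces are compact, and under $F^*$ the means stay in the interior of the response space. These are conditions C1–C3 of Fung and Huang (2016). Yet, by Theorem 2, $|\hat\psi-\psi^*|$ is bounded away from zero with probability tending to one. Their Theorem 1 thus fails for GLARMA models whose residuals use the estimated variance function. Our example does not contradict it for mean-models that are free of $F$.

## 6 Discussion

The results concern the global maximizer. A numerical routine started from a conventional fit may stop at a well-behaved local maximum, which would reconcile our results with the favourable simulations of Fung and Huang (2016). Scaling the residuals by a fixed function removes the feedback on which our construction depends.

The exact limits are proved for first-order models with bounded continuous responses. For higher orders and for counts we have only the bounds of Theorems 1 and 4. The asymptotic results do not cover unbounded responses, the log link with zero counts, or $\lambda<1/2$.

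## Appendix

### A.1 Regularity conditions

**A1.** The link has a continuous positive derivative on $[0,1]$. The covariates are nonrandom, bounded uniformly in $t$ and $n$, and have first component 1. The set $B$ is compact and convex with nonempty interior. For some $a>0$, $m_t(\beta)\in[a,1-a]$ for all $t$ and all $\beta\in B$. The range of $\psi$ is $[\psi_-,\psi_+]$, with $\psi_-<0<\psi_+$.

**A2.** Given the past, $Y_t$ has a density on $[0,1]$ with values in $[c,C]$, where $0<c\le C<\infty$.

**A3.** Given the past, $Y_t$ takes each of the $M$ values $0,1/(M-1),\dots,1$ with probability in $[c/M,C/M]$, and takes no other value.

Under A2 with $M=N$, or under A3 with $M\ge16$, the following hold with probability tending to one. The constants $c_1,c_2>0$ depend only on $c,C$.

**(R1)** There are $M$ distinct observed values, at least $M^{-3}$ apart, and each occurs between $c_1N/M$ and $c_2N/M$ times. Every interval $I\subset[0,1]$ of length $|I|\ge M^{-1/2}$ contains between $c_1N|I|$ and $c_2N|I|$ observations.

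**(R2)** For any fixed $\delta\ge M^{-1/2}$, $\ \sup_{\beta\in B}\#\{t:|Y_t-m_t(\beta)|\le\delta\}\le c_2\delta N$.

Under A2, the spacing bound fails with probability $O(N^2N^{-3})$. For the other statements, the count in a given interval is stochastically bounded between two binomial variables. Apply Chernoff's bound over a grid of intervals, and over a finite net in $B$ for (R2).

We work on these events, and write

$$
z(y,\mu)=\frac{y-\mu}{V(\mu)^{1/2}},\qquad e(y,\mu)=\frac{y-\mu}{V(\mu)^\lambda},\qquad R=g(1)-g(0).
$$

Since $V\le1$, we have $|e|\ge|z|$.

### A.2 Upper bounds on fitted probabilities

Part (c) of the next lemma is an elementary bound on a Shtarkov sum (Shtarkov, 1987; Rissanen, 1996).

**Lemma 1.** *For every $p$:*

*(a) $P_\mu(y)\le\{1+z(y,\mu)^2\}^{-1}$;*

*(b) $\sum_y\sup_\mu|y-\mu|P_\mu(y)\le1$;*

*(c) if $\theta(\cdot)$ increases by $A$ across a compact interval $I$ of means, then $\sum_{y\in I}\sup_\mu P_\mu(y)\le6(1+\sqrt A)$.*

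*Proof.* Part (a) is Cantelli's inequality. For the others we use $d\mu/d\theta=V$ and

$$
\frac{d}{d\theta}\log P_\mu(y)=y-\mu. \tag{4}
$$

If $\mu'<y$, then $P_\mu(y)\to0$ as $\theta\to-\infty$, and so

$$
(y-\mu')P_{\mu'}(y)=(y-\mu')\int_{-\infty}^{\theta(\mu')}(y-\mu)P_\mu(y)\,d\theta\le\int_{\mathbb R}(y-\mu)^2P_\mu(y)\,d\theta .
$$

The case $\mu'>y$ is symmetric. Summing over $y$ gives $\int V\,d\theta\le1$, which proves (b).

For (c), let $q=\lfloor\sqrt A\rfloor+1$. Cut $I$ into at most $2q$ pieces, across each of which $\mu$ increases by at most $1/q$ and $\theta$ by at most $A/q$. If $y$ lies in a piece with left end $u$, then (4) gives

$$
\sup_\mu P_\mu(y)=P_y(y)\le\exp(A/q^2)P_u(y)\le3P_u(y).
$$

Each piece therefore contributes at most 3. ∎

Jensen's inequality shows that, for any set $S$ of times,

$$
\sum_{t\in S}\pi_t\le K\quad\Longrightarrow\quad\sum_{t\in S}\log\pi_t\le-|S|\log(N/K)+N. \tag{5}
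$$

By Lemma 1(b) and (R1), every fit satisfies

$$
\sum_{t:\,|Y_t-\mu_t|>\delta}\pi_t\le\frac{c_2N}{M\delta}. \tag{6}
$$

A fit without ARMA terms has $\mu_t=m_t(\beta)$. For such fits, (5), (6) and (R2) give, for fixed small $\delta$ and large $M$,

$$
l\le-(1-c_2\delta)N\log(M\delta/c_2)+N. \tag{7}
$$

### A.3 Construction of fits, and proof of Theorem 1

We use the interval-covering argument of one-dimensional dynamics (Li and Yorke, 1975).

**Lemma 2.** *Fix $p,\beta,\psi$ and compact intervals $I_0,\dots,I_n$ strictly between the sample extremes. Put $\mathcal D=g(I_0)-x_0^T\beta$. Suppose that for each $t<n$ there are $\mu',\mu''\in I_t$ with*

$$
\psi e(Y_t,\mu')\le g(\mu)-x_{t+1}^T\beta-d\le\psi e(Y_t,\mu'')\qquad\text{for all }\mu\in I_{t+1},\ d\in\mathcal D .
$$

*Then some intercept shift $d\in\mathcal D$ gives a fit of (1) with $\mu_t\in I_t$ for all $t$.*

*Proof.* Suppose that, on a compact interval of shifts, $\mu_i\in I_i$ for all $i\le t$ and $d\mapsto\mu_t$ is continuous and onto $I_t$. This holds on $\mathcal D$ for $t=0$. The next linear predictor is continuous in $d$, and by hypothesis its image contains $g(I_{t+1})$. Some compact subinterval is therefore mapped exactly onto $g(I_{t+1})$. The result follows by induction. ∎

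**A family of distributions.** Let there be $M$ distinct observed values. Fix $0<\delta\le1/4$ and $0<\omega\le1/(4M)$, and put $L=\delta^{-1}\log(1/\omega)$.

Choose *knots* $u_0<u_1<\cdots$ among the observed values, including both extremes. Block $j$ is $[u_{j-1},u_j]$. It has length $\Delta_j$ and contains $M_j$ distinct values. A non-knot in block $j$ is *light* if its distance from an end of the block is less than $\delta\Delta_j$. Give weight $w(y)=1$ to knots, $w(y)=\omega$ to light values, and $w(y)=1/M_j$ to the other values in block $j$.

Let $\Phi$ be continuous, with slope $\theta_j$ on block $j$, where

$$
\theta_{j+1}-\theta_j=L/\Delta_j+L/\Delta_{j+1}.
$$

Take $p(y)\propto w(y)e^{-\Phi(y)}$. For $|\tau|\le L$, write $P_{j,\tau}$ for the tilt with $\theta=\theta_j+\tau/\Delta_j$. Thus $P_{j,L}=P_{j+1,-L}$. The family has two properties.

**(F1)** Under $P_{j,\tau}$, each value outside block $j$ has probability at most $\omega$. Under $P_{j,L}$ this holds for every value except $u_j$, and under $P_{j,-L}$ for every value except $u_{j-1}$.

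Indeed, for $y>u_j$, convexity of $\Phi$ gives

$$
\frac{P_{j,\tau}(y)}{P_{j,\tau}(u_j)}\le w(y)\exp\{-L(y-u_j)/\Delta_{j+1}\}\le\omega,
$$

since either $y$ is light or $y-u_j\ge\delta\Delta_{j+1}$. The other cases are the same.

**(F2)** If $y=u_{j-1}+r\Delta_j$ lies in block $j$, then $P_{j,\tau}(y)\ge\frac14w(y)e^{\tau r}$ for $\tau\le0$, and $P_{j,\tau}(y)\ge\frac14w(y)e^{-\tau(1-r)}$ for $\tau\ge0$.

This holds because the block has probability at least $3/4$ and total weight at most 3, and probabilities within it are proportional to $w(y)e^{\tau r}$.

**Proof of Theorem 1.** Make every value a knot and let $\omega\to0$, with the data fixed. For $t<n$, let $I_t$ consist of the means of all $P_{j,\tau}$ for the one or two blocks containing $Y_t$. Let $I_n$ be a single mean at which $Y_n$ has probability at least $1-M\omega$.

For $t<n$, (F1) shows that the ends of $I_t$ converge to the neighbours of $Y_t$. The residual $z(Y_t,\cdot)$ tends to $+\infty$ at the left end and to $-\infty$ at the right end. The exception is the outer end when $Y_t$ is an extreme. That end converges to $Y_t$, and its residual tends to zero by Lemma 1(a).

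All shifts in $\mathcal D$ have size at most $D_0+o(1)$. If $Y_t$ is not an extreme, the hypothesis of Lemma 2 at time $t$ is therefore immediate for small $\omega$. If it is an extreme, the hypothesis follows from the assumed inequality for $U_{t+1}$. We obtain a fit with $\mu_t\in I_t$ for all $t$, and hence

$$
|e_{t-1}|\le\{|U_t|+D_0+D_t+o(1)\}/|\psi|.
$$

It remains to show that Lemma 1(a) is nearly attained. Let $y$ be one end of block $j$, let $q$ be the probability of the other end under $P_{j,\tau}$, and put $b=M\omega/\Delta_j^2$. By (F1),

$$
1-\frac1{1+z^2}=\frac{\{E(Y-y)\}^2}{E(Y-y)^2}\ge\frac{(q-b)_+^2}{q+b}\ge q-3b .
$$

Thus $P_{j,\tau}(y)\ge1-q-b\ge(1+z^2)^{-1}-4b$. Consequently $\pi_t\ge(1+e_t^2)^{-1}-o(1)$ for $t<n$, while $\pi_n\to1$. Taking logarithms completes the proof. ∎

### A.4 A lower bound in the presence of misses

Put $\eta_0=(a/2)\min g'$.

**Lemma 3.** *Assume A1 and (R1). Given $0<\eta\le\eta_0$, $k\ge1$ and $\epsilon>0$, the following holds for all sufficiently large $M$, uniformly in the data and in $\beta,s,J$. Suppose that*

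- *$B$ contains the ball of radius $\eta$ about $\beta$, and $|U_0(\beta)|\ge\eta$;*
- *$|T_\eta(\beta,s)|\le kN/M$;*
- *$J\supset J_\eta(\beta,s)$ is a union of at most $k$ closed intervals.*

*Then some fit of (1), with parameters in $B\times[\psi_-,\psi_+]$, has*

$$
l\ge-\{\tfrac12G_n(J)+\epsilon\}N\log M .
$$

*Proof.* First fix a small $\delta$ with $1/\delta$ an integer, and then take $M$ large. Use the family above with $\omega=M^{-9}$. Put $h=M^{-1/2}\log M$ and $\tau_0=(\log M)^{1/2}$.

*Step 1: the knots.* For $i=0,\dots,1/\delta$, make the first and last observed values in $[i\delta-\delta^2,i\delta+\delta^2]$ consecutive knots. Call the resulting blocks *wide*. Their lengths are at least $\delta^2/2$, and they include the first and last blocks.

If the gap between two consecutive wide blocks comes within $2\sqrt\delta$ of $J$, divide it into blocks with lengths in $[h,3h]$. This is possible by (R1), and we call these blocks *medium*. In all other gaps, make every value a knot.

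For a wide block $j$, (F2) gives each end probability at least $1/4$ under $P_{j,0}$. The variance is then at least $\delta^4/64$, so every residual at that mean satisfies

$$
|e|\le E_0:=64\delta^{-4}. \tag{8}
$$

*Step 2: intervals for hits.* Suppose that $Y_t=u_{j-1}+r\Delta_j$ with $0<r\le1$. If $r\ge\delta$, then under $P_{j,-\tau_0}$,

$$
E(Y-u_{j-1})^2\le2e^{-\delta\tau_0}\Delta_j^2+M\omega\le\Delta_j^2(2e^{-\delta\tau_0}+M^{-2}).
$$

If $r<\delta$, then under $P_{j,-L}$ we have $E(Y-u_{j-1})^2\le M^{-8}$, while $Y_t-u_{j-1}\ge M^{-3}$. In either case, the chosen tilt gives

$$
z(Y_t,\mu)\ge\frac{Y_t-u_{j-1}}{\{E(Y-u_{j-1})^2\}^{1/2}}-1\ge\log^2M .
$$

Take its mean as the left end of $I_t$. Choose the right end symmetrically, so that $z\le-\log^2M$ there. If $Y_t$ is an extreme, replace the unavailable end by the mean of $P_{j,0}$ for the wide block containing $Y_t$. At that end (8) holds.

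Each such $I_t$ lies within $\delta$ of $Y_t$. By (F2), throughout $I_t$,

$$
P_\mu(Y_t)\ge\begin{cases}\omega^2/4&\text{if $Y_t$ is light},\\ w(Y_t)e^{-\tau_0}/4&\text{otherwise}.\end{cases} \tag{9}
$$

*Step 3: intervals for misses.* For a miss $t\ge1$, let $y_t^*$ be whichever of $m_t$ and $Y_t$ lies further in the direction $\sigma_t$. Since $\eta\le\eta_0$, we have $y_t^*\in[a/2,1-a/2]$. Choose a wide block whose index $i$ satisfies

$$
\sqrt\delta\le\sigma_t(i\delta-y_t^*)\le\sqrt\delta+\delta .
$$

For $t=0$, choose the wide block with $i\delta$ nearest to $m_0$. In both cases, call the block $j$ and let $I_t$ consist of the means of $P_{j,\tau}$ for $0\le\tau\le L$.

On $I_t$, the difference $Y_t-\mu$ has sign $s\sigma_{t+1}$ and modulus at least $\delta$. At $\tau=0$, (8) holds. At $\tau=L$, (F1) gives $|e|\ge\delta M^4\ge\log^2M$.

Every block from block $j$ to $Y_t$ is wide or medium. There are at most $1/h$ of them, so on all of them the slope of $\Phi$ is within $2L/h^2$ of the tilt. Comparing $Y_t$ with $u_j$, which has probability at least $1/4$, gives

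$$
\log P_\mu(Y_t)\ge\log(\omega/4)-2L/h^2\ge-M\qquad(\mu\in I_t). \tag{10}
$$

*Step 4: the fit.* Every shift $d\in\mathcal D$ satisfies $|d|\le\delta\max g'\le\eta$, so the shifted coefficient stays in $B$. Whenever $\sigma_t\ne0$,

$$
\sigma_t\{g(\mu)-x_t^T\beta-d\}\ge\delta\qquad(\mu\in I_t,\ d\in\mathcal D).
$$

For hits this follows from $\sigma_tU_t\ge\eta$, and for misses from the displacement by $\sqrt\delta$. The expression in braces always has modulus at most $2R$.

Take $\psi=s\min(\delta/E_0,\psi_+,-\psi_-)$, and let $M$ be so large that $|\psi|\log^2M\ge2R$. If $\sigma_{t+1}=0$, the values of $\psi e(Y_t,\cdot)$ on $I_t$ cover $[-2R,2R]$. Otherwise they cover $\sigma_{t+1}[\delta,2R]$. Lemma 2 therefore supplies a fit with $\mu_t\in I_t$ for all $t$.

*Step 5: the likelihood.* By (10), the misses contribute at least $-kN$. By (R1), $O(\delta N)$ observations are light or lie in wide blocks. Medium blocks contain at most $N\{G_n(J)+O(k\sqrt\delta)\}$ observations, and each has $\log M_j\le\frac12\log M+O(\log\log M)$. All remaining observations are knots. Now (9) gives

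$$
l\ge-\{\tfrac12G_n(J)+O(k\sqrt\delta)\}N\log M-O\{N(k+\tau_0)\},
$$

with implied constants independent of $\delta$. This proves the lemma. ∎

### A.5 The observations that follow the extremes

For an integer $k\ge3$, let

$$
H=\{0,\dots,k\}\cup\{t_++1,\dots,t_++k\}\cup\{t_-+1,\dots,t_-+k\}.
$$

**Lemma 4.** *Assume A1 and A2. For each $\epsilon>0$ there is $k$, and for each $\rho>0$ there is then $\eta\in(0,\eta_0]$, such that for large $n$ the following hold with probability at least $1-\epsilon$.*

*(a) The stretches $[0,k]$ and $[t_\pm,t_\pm+k]$ are disjoint and contained in $[0,n]$. For all $\beta\in B$ and both signs $s$, with tolerance zero, every time with $\sigma_t\ne0$ belongs to $H$.*

*(b) Let $T\subset H$ be nonempty and let $\nu_t=\pm1$. If $\beta\in B$ satisfies $\nu_tU_t(\beta)\ge-\eta$ on $T$, then some $\beta'$ within $\rho$ of $\beta$ satisfies $\nu_tU_t(\beta')\ge\eta$ on $T$, and $B$ contains the ball of radius $\eta$ about $\beta'$.*

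*Proof.* Except with probability $2e^{-cA}$, the maximum exceeds $1-A/N$ and the minimum is below $A/N$. Fix a large $A$. We bound each failure probability by summing over the possible values $(i,j)$ of $(t_+,t_-)$, using

$$
\Pr(Y_i>1-A/N,\ Y_j<A/N)\le(CA/N)^2 .
$$

Only $O(kN)$ pairs give stretches that overlap or leave $[0,n]$, so their total contribution tends to zero.

Call a value high if it exceeds $1-a$, and low if it is below $a$. Along consecutive misses, the signs of $U_t$ are constant if $s=-1$ and alternate if $s=1$. Three consecutive misses therefore cannot show the pattern high, high, low, whatever $\beta$ is. By successive conditioning, the probability that some stretch lacks this pattern after its first time is at most

$$
3(CA)^2\{1-(ca)^3\}^{\lfloor k/3\rfloor}.
$$

Choosing $k$ large proves (a).

For (b), fix $(i,j)$, $T$ and $\nu$. For $v=(v_t)_{t\in H}$, put

$$
f(v)=\max_{\beta\in B}\min_{t\in T}\nu_t(v_t-x_t^T\beta).
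$$

Extending $\nu$ by zeros, we have $f(v+r\nu)=f(v)+r$. By Fubini's theorem, the set $\{|f|\le\eta_1\}$ has volume $O(\eta_1)$ in any fixed cube, uniformly in the covariates. The joint density of $Y_i$, $Y_j$ and $(Y_t)_{t\in H}$ is at most $C^{3k+3}$. Summing over $(i,j)$ and the finitely many $(T,\nu)$ shows the following. Except with probability $O(\eta_1)$, we have $|f|>\eta_1$ at $v_t=g(Y_t)$ for every $(T,\nu)$.

Fix a small $\eta_1$ and let $\eta\le\eta_1$. The hypothesis in (b) gives $f\ge-\eta_1$, and hence $f>\eta_1$. So some $\beta_1\in B$ has $\nu_tU_t(\beta_1)\ge\eta_1$ on $T$. With $\beta^\circ$ a fixed interior point of $B$, put

$$
\beta'=(1-\alpha-\alpha')\beta+\alpha\beta_1+\alpha'\beta^\circ .
$$

Choose $\alpha$ small relative to $\rho$, then $\alpha'$ small relative to $\alpha\eta_1$, and finally $\eta$ small relative to $\alpha'$. This $\beta'$ has the required properties. ∎

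### A.6 Proof of Theorems 3 and 2(a)

We work on the event of Lemma 4, whose probability is arbitrarily close to one.

*Lower bound.* Let $(\beta,s)$ attain $\xi_n$, and compute $\sigma_t$ with tolerance zero. At times with $\sigma_t\ne0$, put $\nu_t=-\sigma_t$ for a miss and $\nu_t=\sigma_t$ for a hit. If $U_0\ne0$, put $\nu_0=\mathrm{sgn}\,U_0$. If $U_0=0$, choose $\nu_1$ with $\nu_1U_1\ge0$ and put $\nu_0=s\nu_1$.

Lemma 4(b) gives $\beta'$ with $|U_0(\beta')|\ge\eta$ and $T_\eta(\beta',s)=T_0(\beta,s)$. This set has at most $3k+1$ elements. Each segment has moved by $O(\rho)$, so (R1) gives $G_n\{J_\eta(\beta',s)\}\le\xi_n+O(k\rho)$. Since $\rho$ is arbitrary, Lemma 3 yields

$$
\hat l\ge-\{\tfrac12\xi_n+o_P(1)\}N\log N. \tag{11}
$$

*The null fit.* Take $\psi=0$ and $p=G_n$. This distribution gives mass at least $c_1a/2$ to each of $[0,a/2]$ and $[1-a/2,1]$. Nonnegativity of Kullback–Leibler divergence gives $\theta(\mu)\mu\ge\log\int e^{\theta(\mu)y}dG_n(y)$. Hence

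$$
|\theta(\mu)|\le(2/a)\log\{2/(c_1a)\}\qquad\text{for }\mu\in[a,1-a],
$$

and so $l\ge-N\log N-O(N)$. Together with (7), this shows that

$$
\sup_{\psi=0}l=-\{1+o_P(1)\}N\log N. \tag{12}
$$

In particular, with probability tending to one, $\hat\psi\ne0$ and $\hat l\ge-N\log N$.

*Upper bound.* Consider the MELE, with $s=\mathrm{sgn}\,\hat\psi$ and tolerance zero. By induction, $\sigma_t\ne0$ implies $\mathrm{sgn}(\hat\mu_t-m_t)=\sigma_t$. Indeed, the residual has the sign of $U_0$ at time 0 and the sign $-\sigma_t$ at a later miss. It is positive at the maximum and negative at the minimum. Thus $m_t$ lies between $\hat\mu_t$ and $Y_t$ at every miss.

For a miss $t$, remove from the segment joining $m_t$ to $Y_t$ the points at distance less than $\delta$ from $Y_t$. As $\mu$ moves from $\hat\mu_t$ towards $Y_t$, the quantity $\log P_\mu(Y_t)$ increases. It starts at or above $-N\log N$ and never exceeds zero. By (4), the tilt therefore changes by at most $\delta^{-1}N\log N$ across the shortened segment.

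Let $S_1$ be the set of times whose observations lie in these shortened segments. There are at most $3k+1$ segments, so (R1) and Lemma 1(c) give, for large $N$,

$$
|S_1|\ge N\{\xi_n-O(k\delta)\},\qquad\sum_{t\in S_1}\pi_t\le\sqrt N\log N .
$$

Let $S_2$ be any set of times with $\sum_{t\in S_2}\pi_t\le K$, where $K$ is fixed. Applying (5) to $S_2$ and to $S_1\setminus S_2$ gives

$$
\hat l\le-\tfrac12(|S_1|+|S_2|)\log N+O(N\log\log N). \tag{13}
$$

Taking $S_2$ empty and $\delta$ arbitrarily small, (11)–(13) prove Theorem 3. They also show that every such $S_2$ has $o_P(N)$ elements.

*Collapse.* By (6), we may take $S_2=\{t:|Y_t-\hat\mu_t|>\epsilon\}$ for any fixed $\epsilon>0$. This proves the second assertion of Theorem 2(a).

For the first, note that $|V'(\mu)|=|E(Y-\mu)^3|/V\le1$, and that $V$ tends to zero at the sample extremes. If $\hat V$ reaches a fixed level $v>0$, then $\hat V\ge v/2$ on an interval of length $v$. The tilt increases by at most 2 across this interval. By Lemma 1(c), the times of the observations in it form an admissible $S_2$. By (R1), there are at least $c_1vN$ of them. This event therefore has probability tending to zero. ∎

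### A.7 Proof of Theorem 2(b) and (c)

Put $\hat v=\sup\hat V$, so that $\hat v\to0$ in probability. For $t<n$, equation (1) gives

$$
|\hat\psi\hat e_t|\le R. \tag{14}
$$

*Part (b).* Let $y$ be the sample maximum, and let $X=y-Y$ under $P_\mu$. The size-biased laws of $X$ form an exponential family with natural parameter $-\theta$. Their mean

$$
\frac{EX^2}{EX}=\frac{\hat V(\mu)}{y-\mu}+y-\mu
$$

is therefore nonincreasing in $\mu$. At $\mu=y-\hat v^{1/2}$ it is at most $2\hat v^{1/2}$. So $\hat V(\mu)/(y-\mu)\le2\hat v^{1/2}$ for all larger $\mu$. For smaller $\mu$ the same inequality is immediate.

When $\lambda=1$, this says that $\hat e_{t_+}\ge1/(2\hat v^{1/2})$. By (14), $|\hat\psi|\le2R\hat v^{1/2}$ whenever $t_+<n$, which proves (b).

*Part (c).* We first record a consequence of Lemma 4(b). Suppose that $\beta\in B$ satisfies

$$
|U_0|\le\eta,\qquad sU_{t_++1}\ge-\eta,\qquad -sU_{t_-+1}\ge-\eta. \tag{15}
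$$

Apply Lemma 4(b) twice, with $\nu_{t_\pm+1}=\pm s$ and with each sign for $\nu_0$. On the segment joining the two resulting points there is a $\beta'$ with

$$
|\beta'-\beta|\le\rho,\qquad U_0(\beta')=0,\qquad \pm sU_{t_\pm+1}(\beta')\ge\eta. \tag{16}
$$

By convexity, $B$ contains the ball of radius $\eta$ about $\beta'$.

Fix $\epsilon>0$ and work on $\{|\hat\psi|\ge\epsilon\}$. By (14),

$$
\max_{t<n}|Y_t-\hat\mu_t|\le R\hat v^{1/2}/\epsilon\to0 .
$$

Since $\hat\mu_0=m_0(\hat\beta)$ and $\hat e_{t_+}>0>\hat e_{t_-}$, the estimate $\hat\beta$ satisfies (15) with $s=\mathrm{sgn}\,\hat\psi$, with probability tending to one. By (16), $\mathcal A_n$ is then nonempty and contains a point $(\beta',\hat\psi)$ with $\beta'$ within $\rho$ of $\hat\beta$. This proves the assertion on $\{\mathcal A_n=\emptyset\}$.

Now work on $\{\mathcal A_n\ne\emptyset\}$. Membership of $\mathcal A_n$ depends on $\psi$ only through its sign, and $Q_n$ increases with $|\psi|$. Its supremum over $\mathcal A_n$ can therefore be approached with $\psi\in\{\psi_-,\psi_+\}$. Move a near-maximizer as in (16), which changes $Q_n$ by $O(\rho n)$. Since $\max_tD_t\to0$ by (R1), Theorem 1 applies and gives

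$$
\hat l\ge\sup_{\mathcal A_n}Q_n-o_P(n)\ge-Kn-o_P(n) \tag{17}
$$

for a constant $K$.

In the other direction, Lemma 1(a) and Theorem 2(a) give, for each fixed $\epsilon>0$,

$$
\hat l\le-\sum_{t=1}^n\log\left[1+\frac{\{g(\hat\mu_t)-x_t^T\hat\beta\}^2}{\hat\psi^2}\right]\le Q_n\{\hat\beta,\max(|\hat\psi|,\epsilon)\}+o_P(n). \tag{18}
$$

By (R2), at least half of the $|U_t(\beta)|$ exceed a fixed positive constant, uniformly in $\beta$. Hence $Q_n(\beta,\epsilon)\le-2Kn$ for small enough $\epsilon$. Then (17) and (18) force $|\hat\psi|\ge\epsilon$ with probability tending to one.

The argument following (16) now gives $(\beta',\hat\psi)\in\mathcal A_n$ with $\beta'-\hat\beta=o_P(1)$. Let $\psi_s$ be the end of the range with the sign of $\hat\psi$. The same bound on the $|U_t|$ gives a constant $c'>0$ such that

$$
Q_n(\beta',\hat\psi)\le Q_n(\beta',\psi_s)-c'n|\psi_s-\hat\psi|\le\sup_{\mathcal A_n}Q_n-c'n|\psi_s-\hat\psi| .
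$$

Also $Q_n(\hat\beta,\hat\psi)=Q_n(\beta',\hat\psi)+o_P(n)$. Combining these facts with (17) and (18) proves all the remaining assertions. ∎

### A.8 Proof of Theorem 4

We first show that, for any $\epsilon'>0$ and with probability tending to one,

$$
\hat l\ge-(\tfrac12+\epsilon')N\log M. \tag{19}
$$

It suffices to use the first-order submodel. Under A2 the claim follows from (11).

Under A3, fix a small $\eta\le\eta_0$ and two points of $B$ that differ only in their intercepts, by $2\eta$, and whose balls of radius $\eta$ lie in $B$. One of them has $|U_0|\ge\eta$. For each of the two points, with $s=1$, we bound the number of misses.

The sample extremes are 0 and 1 with probability tending to one. Using these values in the recursion makes $\sigma_t$ a function of the past. When $\sigma_t\ne0$, time $t$ is a hit with conditional probability at least some $q>0$ that does not depend on $M$. Each such hit ends a run that began at time 0 or at an extreme observation, so there are at most $1+2c_2N/M$ of them. Azuma's inequality gives

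$$
q\,\#\{t:\sigma_t\ne0\}\le1+2c_2N/M+o_P(N).
$$

Thus $|T_\eta|\le kN/M$ with probability tending to one, for some $k$ independent of $M$. Lemma 3 with $J=[0,1]$ proves (19).

Part (a) follows from (19) and (7), with $\epsilon'$ and $\delta$ small and $M$ large. For (b), let $S=\{t:|Y_t-\hat\mu_t|>\epsilon\}$. By (5) and (6),

$$
\hat l\le-|S|\log(M\epsilon/c_2)+N .
$$

Then (19) gives $|S|\le(1/2+\epsilon)N$ for large $M$.

For (c), put $\kappa=1/(8c_2)$. Suppose that some tilt $P'$ of $\hat p$ gives mass at least $\epsilon$ to both $[0,\kappa]$ and $[1-\kappa,1]$. For $y\in[\kappa,1-\kappa]$ and every real $\theta$,

$$
\sum_{y'}P'(y')e^{\theta(y'-y)}\ge\epsilon,
$$

and so $\sup_\mu P_\mu(y)\le P'(y)/\epsilon$. By (R1), at least $3N/4$ observations lie in $[\kappa,1-\kappa]$, and their fitted probabilities sum to at most $c_2N/(M\epsilon)$. By (5),

$$
\hat l\le-\tfrac34N\log(M\epsilon/c_2)+N,
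$$

which contradicts (19) for large $M$. ∎
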